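# Almost Free, Never Free: The Least Price of Perceptual Quality in Error Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A restoration model whose outputs cannot be told apart from the truth, given the observation, must sample from the posterior. This doubles the mean squared error and at least doubles the conditional entropy power of the error. Cohen, Kligvasser, Rivlin and Freedman suggested that the unconditional error entropy behaves in the same way. We ask how much a perception constraint raises this entropy above the least value that any estimator attains, and we determine the smallest possible increase exactly. Perfect perception costs at least $\log 2-\frac12\approx0.193$ nats in total, and in every dimension $d$ there are problems where it costs arbitrarily little more. The sharp factor in entropy power is therefore $(4/e)^{1/d}$ rather than $2$. More generally, we find the sharp tradeoff curve for every $f$-divergence, every Rényi divergence of order in $(0,1]$, and every dimension. The lower bound comes from a rank argument on a single coordinate. The matching problems have posteriors supported on cliques of a pseudorandom Cayley graph.

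## 1 Introduction

Generative restoration models produce realistic outputs by supplying details that the observation does not determine. These details enlarge the error, and a central aim of the theory is to say by how much. For the mean squared error (MSE), posterior sampling pays a factor of exactly two [2].

Cohen et al. [1] measure the error by its entropy power $N$, which they call *uncertainty*. Their main object is the conditional quantity $N(X-\hat X\mid Y)$, where $X$ is the signal, $Y$ the observation and $\hat X$ the estimate. Perfect perception multiplies it by at least two. In a remark they also introduce the version built on $N(X-\hat X)$, and hypothesize that it behaves similarly.

The two versions differ in an important respect. All deterministic estimators have the same conditional uncertainty, however inaccurate they are. The unconditional uncertainty distinguishes between them, and it governs the cost of storing the residual with a single code. Its minimum over estimators has no general formula and can exceed the inherent uncertainty $N(X\mid Y)$. Bounds in terms of $N(X\mid Y)$ therefore do not show that perception costs anything. We ask: *how much more uncertain must a realistic estimator be than the best unconstrained one?*

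Our contributions are the following.

1. We prove that perceptual index $P$ costs at least $\Delta(P)$ nats in every restoration problem, where $\Delta$ is the value of a simple optimization problem on $[0,1]$ (Theorem 1).
2. We show that $\Delta(P)$ is optimal for each divergence, each $P$ and each dimension (Theorem 2). The unavoidable cost thus does not grow with the number of pixels.
3. We evaluate the curve at perfect perception, for total variation, and for the Rényi divergence used in [1] (Corollary 1).
4. We identify the sharp factor for two structured classes. It is $4/e$ for posteriors with independent coordinates and $2$ for Gaussian posteriors (Theorem 3).

## 2 Related Work

**Perception tradeoffs.** Blau and Michaeli [2] established the tradeoff between distortion and perception, and Freirich et al. [3] solved it for MSE and the Wasserstein-2 distance. The work closest to ours is [1], from which we take the function $\tilde U$ studied below. Its factor of two at perfect perception follows from the entropy power inequality (EPI). It also states a bound for imperfect perception whose factor grows with $d$, which we do not use. Neither result compares $\tilde U$ with its own unconstrained minimum.

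**Minimum error entropy.** That minimum is the subject of minimum error entropy estimation. Chen and Geman [4] proved that a mixture of symmetric unimodal densities has least entropy when the modes are aligned, and [5] extends this to Rényi entropies. Lemma 1(i) below is a special case of their theorem. In general the minimizer need not be the regression function [6]. We know of no earlier sharp comparison between this minimum and the error entropy of a posterior sampler.

**Entropy power inequalities under dependence.** The signal and a posterior sample are dependent, although they are independent given $Y$. Versions of the EPI for dependent summands were obtained by Johnson [7], Rioul [8], and Madiman, Melbourne and Roberto [9]. They involve marginal or conditional entropies of the summands, together with assumptions or correction terms that control the dependence. Our bound instead involves the best alignment of the conditional laws, and it makes no assumption on their shape.

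Our construction borrows the spectral method of counting subgraphs from the theory of pseudorandom graphs [10, 11]. The obstacle it overcomes is the compression of thin tubes by translation, discovered by Besicovitch [12].

## 3 Problem Formulation

A restoration problem is a pair $(X,Y)$ with $X\in\mathbb R^d$ whose posteriors $p_{X|Y=y}$ have densities. An estimator is a random vector $\hat X$ such that $X\to Y\to\hat X$ is a Markov chain. Logarithms are natural, $h$ is differential entropy, and $N=\frac1{2\pi e}e^{2h/d}$. Infima over estimators range over those whose error entropy exists in $[-\infty,\infty]$.

Perception is measured by

$$D(X,\hat X\mid Y)=\mathbb E_{y\sim p_Y}\,D\big(p_{X|Y=y},\,p_{\hat X|Y=y}\big).$$

Throughout, $D$ is an $f$-divergence that vanishes only on equal laws, or a Rényi divergence of order in $(0,1]$. The *unconditional uncertainty-perception function* of [1] is

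$$\tilde U(P)=\inf\big\{N(X-\hat X)\ :\ D(X,\hat X\mid Y)\le P\big\}.$$

**Definition 1.** The *minimal error entropy* and the *minimal uncertainty* are

$$h_*=\inf_{\hat X}h(X-\hat X),\qquad U_{\min}=\tfrac1{2\pi e}e^{2h_*/d}.$$

We consider problems for which $h_*$ is finite.

**Definition 2.** Let $\mathsf u$ be the uniform law on $[0,1]$, and let

$$c(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$

The *price curve* of $D$ is

$$\Delta(P)=\inf\big\{\mathbb E\,c(T)\ :\ T\in[0,1],\ D(\mathsf u,p_T)\le P\big\}.$$

The following example shows where this curve comes from.

**Example 1.** Let $d=1$, $Y=S$ and $X=S\Theta$, where $\Theta$ is uniform on $[-1,1]$ and $\log S$ is independent of $\Theta$ and uniform on $[0,L]$. The estimator $\hat X=0$ attains $h_*$. For $T$ as in Definition 2, the estimator $\hat X=\pm ST$ with a fair sign has perceptual index at most $P$. As derived in Appendix B,

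$$h(X-\hat X)-h_*\longrightarrow\mathbb E\,c(T)\qquad(L\to\infty).$$

For the posterior sampler $T$ is uniform, and $\tilde U(0)/U_{\min}\to4/e\approx1.47$.

**Remark.** Translating each posterior by a vector that depends on $y$ changes none of the quantities above. If $X$ is bounded and $Y$ takes finitely many values, we can therefore make the supports disjoint, so that $Y$ is a deterministic degradation of $X$.

## 4 The Unconditional Uncertainty-Perception Tradeoff

### 4.1 The Sharp Frontier

We first show that no problem has a smaller price than the limit in Example 1.

**Theorem 1.** *For every restoration problem in $\mathbb R^d$ and every $P\ge0$,*

$$\tilde U(P)\ \ge\ e^{2\Delta(P)/d}\,U_{\min}.$$

*Equivalently, every estimator with $D(X,\hat X\mid Y)\le P$ satisfies $h(X-\hat X)\ge h_*+\Delta(P)$.*

The proof uses only the sign of one coordinate of the error. One would expect the other coordinates to add a cost proportional to $d$, as they do in the EPI. Our main result is that they need add nothing.

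**Theorem 2.** *For every $d\ge1$, every divergence $D$ as above and every $P\ge0$,*

$$\inf_{(X,Y)}\ \frac{\tilde U(P)}{U_{\min}}\ =\ e^{2\Delta(P)/d}.$$

*The infimum is unchanged if $X$ is required to be bounded, with bounded posterior densities, and $Y$ to take finitely many values.*

Together, the theorems determine the boundary of the region of the plane $(P,\tilde U/U_{\min})$ that no problem can enter. The boundary is explicit in the standard cases.

**Corollary 1.**

1. *At perfect perception, $\Delta(0)=\log2-\frac12$. Hence $\tilde U(0)\ge(4/e)^{1/d}\,U_{\min}$, and this constant is optimal.*
2. *For total variation and $0\le P\le1$,*
$$\Delta(P)=\int_0^{1-P}c(t)\,dt.$$
3. *For the Rényi divergence of order $1/2$,*
$$\Delta(P)=\sup_{s>0}\Big\{e^{-P}\Big(\int_0^1\frac{dt}{s+c(t)}\Big)^{-1}-s\Big\},$$
*which is positive for every finite $P$.*

The hypothesis of [1] is thus right qualitatively, since a strict tradeoff is present in every problem. The factor of two does not carry over. The sharp factor is about $1.47$ for a scalar, $1.21$ in the plane, and $1.005$ for a $9\times9$ patch.

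### 4.2 Revisiting the Factor of Two

The inequality $\tilde U(0)\ge2N(X\mid Y)$, which follows from [1], is consistent with Theorem 2. In our high-dimensional problems, nearly all of this doubling is already incurred by the best unconstrained estimator. A dimension-free factor relative to $U_{\min}$ returns under structural assumptions.

**Theorem 3.** *In every dimension, the following bounds hold with optimal constants.*

1. *If the coordinates of $X$ are independent given $Y$, then $\tilde U(0)\ge\frac4e\,U_{\min}$.*
2. *If every posterior is Gaussian, then $\tilde U(0)\ge2\,U_{\min}$.*

## 5 Nearly Extremal Problems

This section describes the construction behind Theorem 2 informally. The proof is in Appendix D.

**Needles.** To pay for only one coordinate, we place Example 1 on a thin needle with a random direction. Estimators could then lower the entropy by moving the needles sideways so that they overlap. Shifts within the thickness of a needle become useless when that thickness is drawn from many separated scales. Two difficulties remain: larger shifts still help, and the fanning out of the needles contributes a Jacobian to the entropy.

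**Cliques.** One device removes both difficulties. We fix a sparse pseudorandom set $K$ and replace each needle by $M$ tiny cubes whose centers have all their pairwise differences in $K$. An estimator that outputs a center confines its error essentially to $K$, which saves much entropy. We show that no other estimator does appreciably better than the best one of this kind. This keeps the estimate inside the needle, and the local density of $K$ can be chosen to cancel the Jacobian. The posterior sampler pays an additional cost of order $d$ when it lands in the same cube as $X$, but this has probability only $1/M$.

## 6 Conclusion

Relative to the best attainable error entropy, perceptual index $P$ costs at least $\Delta(P)$ nats, and no larger bound holds in any dimension. A universal cost per pixel exists for MSE and for conditional entropy. For the unconditional entropy, such a cost requires assumptions on the posterior.

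## 7 Limitations

For $d\ge2$ our nearly extremal posteriors are highly multimodal and are not meant to model natural images. We do not know whether log-concave posteriors obey a dimension-free bound with a factor above one. The theorems identify the least possible price, and a given problem may pay far more. The proofs rely on data processing, so they do not cover Wasserstein distances. We report no experiments.

## 8 Broader Impact

A posterior sampler can have almost minimal error entropy while nearly always choosing the wrong mode. A small gap in this score should therefore not be read as evidence that a model does not hallucinate.

## A Preliminaries

We write $\mathcal E=X-\hat X$ for the error, $z^1$ for the first coordinate of $z$, and $\mathrm{kl}(a\|b)$ for the relative entropy between Bernoulli laws. Thus $c(t)=\mathrm{kl}(\frac{1+t}2\|\frac12)$. We use four standard facts.

**Gibbs' inequality.** For $\varphi\ge0$ we have $h(\mathcal E)\le-\mathbb E\log\varphi(\mathcal E)+\log\int\varphi$.

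**Data processing and convexity.** Applying one Markov kernel to both arguments does not increase $D$, and $D(\mathbb E\,p_Y,\mathbb E\,q_Y)\le\mathbb E\,D(p_Y,q_Y)$. Both properties are classical for $f$-divergences. They extend to Rényi orders below one, since these divergences are increasing convex functions of $f$-divergences (see [13]).

**Rank transform [14].** For a distribution function $G$, the *rank kernel* of $G$ sends $x$ to a uniform point of $[G(x-),G(x)]$. It maps the law with distribution function $G$ to $\mathsf u$.

**Bounded differences [15].** Suppose a real function of $p$ independent variables changes by at most $\beta$ when one variable is changed. Then it deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(p\beta^2)}$.

## B Derivation of Example 1

Here and in Appendix D, $\Theta$ is uniform on $[-1,1]$, and $Z=\pm T$ has a fair sign and is independent of everything else.

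**Lemma 1.**

*(i) If $(S,u)$ is independent of $\Theta$, with $u$ real and $S\ge1$ bounded, then $h(S(\Theta-u))\ge h(S\Theta)$.*

*(ii) For $S$ as in Example 1, $h(S(\Theta-Z))-h(S\Theta)\to\mathbb E\,c(T)$ as $L\to\infty$.*

*Proof.* (i) Let $f$ and $f_0$ be the densities of $S(\Theta-u)$ and $S\Theta$. For any set $A$ of measure $2\ell$,

$$\int_Af\le\mathbb E\min(1,\ell/S)=\int_{-\ell}^{\ell}f_0 .$$

Taking $A=\{f>s\}$ gives $\int(f-s)_+\le\int(f_0-s)_+$ for all $s>0$. The claim follows because every density $f\le1$ satisfies

$$h(f)=\int_0^1\Big(1-\int(f-s)_+\Big)\frac{ds}s-1 .$$

(ii) Let $V$ be $\Theta$ or $\Theta-Z$, and put $A=\log|V|$. Then $V$ is symmetric and $A$ is integrable, so a change of variables gives

$$h(SV)=\log2+h(\log S+A)+L/2+\mathbb EA .$$

By independence, $h(\log S+A)\ge\log L$. Gibbs' inequality with $\varphi=e^{-\operatorname{dist}(\cdot,[0,L])}$ gives

$$h(\log S+A)\le\log(L+2)+\mathbb E\big[|A|\min(1,|A|/L)\big]=\log L+o(1).$$

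Finally, direct integration gives $\mathbb E\log|\Theta-t|=c(|t|)-1$ for $|t|\le1$. ∎

Part (i) shows that $h_*=h(S\Theta)$ in Example 1. Given $S$, the kernel $t\mapsto\pm St$ maps $\mathsf u$ to the posterior and $p_T$ to the law of the estimator. The perceptual index is therefore at most $D(\mathsf u,p_T)$, and part (ii) gives the stated limit.

## C Proof of Theorem 1

Let $\hat X$ satisfy $D(X,\hat X\mid Y)\le P$. We may assume that $h(\mathcal E)$ is finite. Let $G_y$ be the distribution function of $\hat X^1$ given $Y=y$. Apply the rank kernel of $G_Y$, with independent randomness, to $\hat X^1$ and to $X^1$. Call the results $R$ and $R'$ respectively.

Given $Y$, the rank $R$ is uniform and $(\hat X,R)$ is independent of $(X,R')$. Hence $R$ is independent of $(X,Y,R')$. Conditioning on $R=r$ therefore preserves the law of $(X,Y)$ and leaves $\hat X$ an estimator. It follows that

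$$h(\mathcal E)=h(\mathcal E\mid R)+I(R;\mathcal E)\ \ge\ h_*+I(R;B),\qquad B=\mathbf 1\{\mathcal E^1<0\}. \tag{1}$$

Almost surely $X^1\ne\hat X^1$ and $R'\ne R$. Since the rank kernel is monotone, $B=\mathbf 1\{R'<R\}$ almost surely. Let $\psi$ be the distribution function of $R'$. Then $\mathbb P(B=1\mid R)=\psi(R)$, so

$$I(R;B)=\mathbb E\,\mathrm{kl}(\psi(R)\|m),\qquad m=\mathbb E\,\psi(R). \tag{2}$$

Data processing for each $y$, followed by convexity, gives $D(p_{R'},\mathsf u)\le P$. The rank kernel of $\psi$ maps $p_{R'}$ to $\mathsf u$ and maps $\mathsf u$ to $p_{\psi(R)}$. Thus $D(\mathsf u,p_{\psi(R)})\le P$.

Suppose that $0<m<1$. For $z\in[0,1]$, let $\ell(z)=b-a$ be the length of the interval

$$[a,b]=\{x\in[0,1]:\mathrm{kl}(x\|m)\le\mathrm{kl}(z\|m)\}.$$

Under $\mathsf u$, the function $\mathrm{kl}(\cdot\|m)$ has a continuous distribution, so $\ell$ maps $\mathsf u$ to $\mathsf u$. Hence $T=\ell(\psi(R))$ satisfies $D(\mathsf u,p_T)\le P$. By joint convexity of relative entropy,

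$$\mathrm{kl}(z\|m)\ \ge\ \tfrac12\mathrm{kl}(b\|m)+\tfrac12\mathrm{kl}(1-a\|1-m)\ \ge\ \mathrm{kl}\big(\tfrac{1+b-a}2\big\|\tfrac12\big)=c(\ell(z)).$$

With (1) and (2), this yields $h(\mathcal E)\ge h_*+\mathbb E\,c(T)\ge h_*+\Delta(P)$.

If $m\in\{0,1\}$, then $\psi(R)=m$ almost surely. The map $z\mapsto|z-m|$ preserves $\mathsf u$, so $T=0$ is feasible and $\Delta(P)=0$. The bound then holds by the definition of $h_*$. ∎

## D Proof of Theorem 2

Fix $T$ with $D(\mathsf u,p_T)\le P$, and fix $\varepsilon\in(0,1)$. By Theorem 1, it suffices to construct a problem and an estimator of perceptual index at most $P$ such that

$$h(\mathcal E)\le h_*+\mathbb E\,c(T)+6\varepsilon. \tag{3}$$

### D.1 Needles

We first treat a modified problem in which the estimate must lie in the support of the posterior and entropy carries a weight. For a positive function $w$, put $h_w(\sigma)=-\int\sigma\log(\sigma/w)$.

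**Lemma 2.** *There exist bounded densities $\nu_1,\dots,\nu_m$ with compact supports $A_y\subset\mathbb R^d$, probabilities $\pi_y>0$, an open set $O$, a number $h_0$, and positive continuous functions $w$ on $\mathbb R^d$ and $\phi$ on $\mathbb R$ with the following properties.*

*(a) We have $A_y\cup(A_y-A_y)\subset O\subset[-\frac14,\frac14]^d$. The first marginal of $\nu_y$ is uniform on an interval $[-S_y,S_y]$. The weight satisfies $w\le1$ and depends only on $|z^1|$.*

*(b) For every choice of points $g_y\in A_y$,*
$$h_w\Big(\sum_y\pi_y\,\nu_y(g_y+\cdot)\Big)\ge h_0-\varepsilon .$$

*(c) We have $\int_O\phi(z^1)w(z)\,dz\le1$ and*
$$-\sum_y\pi_y\,\mathbb E\log\phi\big(S_y(\Theta-Z)\big)\le h_0+\mathbb E\,c(T)+\varepsilon .$$

*Proof.* Take $S$ as in Example 1 and set $h_0=h(S\Theta)$. By Lemma 1(ii), for large $L$ there is a positive continuous density $\phi$ with

$$-\mathbb E\log\phi(S(\Theta-Z))\le h_0+\mathbb E\,c(T)+\varepsilon/2 .$$

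To obtain it, mollify the bounded, compactly supported density of $S(\Theta-Z)$ and mix in a small Gaussian component. Fix $L$ and $\phi$. In this proof, $C$ denotes constants that depend only on $d$ and $L$.

*The family.* Put $k=d-1$. When $k=0$, the transverse coordinates below are absent. Let $v$ be uniform on $[0,1]^k$, let $\ell$ be uniform on $\{1,\dots,\ell_0\}$, and let $W$ have the Lipschitz density $\omega(x)=\prod_{i\le k}(1-|x_i|)_+$. These variables are independent of each other and of $(S,\Theta)$. For $\delta\in(0,1)$, put $\tau=\delta^\ell$.

Given $y=(S,v,\ell)$, let $\nu_y$ be the density of $(S\Theta,\ S\Theta v+\tau W)$. Its support is

$$A_y=\{(Su,\ Suv+\tau\zeta):(u,\zeta)\in[-1,1]\times[-1,1]^k\}.$$

Define

$$w(z)=(|z^1|+6\delta)^{-k},\qquad O=\big\{(r,x):|r|<3e^L,\ x\in r[0,1]^k+(-3\delta,3\delta)^k\big\}.$$

The set $O$ contains $A_y$ and $A_y-A_y$. Its cross-sections have volume $1/w$, so $\int_O\phi\,w\le1$.

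*Reduction to slopes.* Let $(u,\zeta)$ be any measurable function of $y$ with values in $[-1,1]^d$. The error of the corresponding point of $A_y$ is $(r,rV)$, where

$$r=S(\Theta-u),\qquad V=v+\tau(W-\zeta)/r .$$

By a change of variables, its weighted entropy equals

$$h(r,V)-k\,\mathbb E\log(1+6\delta/|r|). \tag{4}$$

Given $y$, the variable $r$ has density at most $\frac12$, and $|r|\le2e^L$. The last term of (4) therefore tends to zero with $\delta$, uniformly in $(u,\zeta)$.

We compare $V$ with $V'=v+\tau W$. The variable $V'$ is independent of $S$, and $\Theta$ is independent of $(S,u,V')$. Lemma 1(i), applied conditionally on $V'$, gives

$$h(r,V')=h(V')+h(r\mid V')\ge h(v)+h_0=h_0 . \tag{5}$$

*Different thicknesses are nearly orthogonal.* Let $F_\ell$ and $G_\ell$ be the densities of $(r,V)$ and $(r,V')$ given $\ell$. Explicitly,

$$F_\ell(r,x)=\mathbb E_S\int_{[0,1]^k}\frac{\mathbf 1\{|r+Su|\le S\}}{2S}\Big(\frac{|r|}\tau\Big)^k\omega\Big(\zeta+\frac{r(x-v)}\tau\Big)\,dv .$$

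The integrand vanishes unless $\|x-v\|_\infty\le2\tau/|r|$. Hence $F_\ell\le4^k$, and $F_\ell$ is $C\delta^{-\ell}$-Lipschitz in $x$. The same two bounds hold for $G_\ell$, whose formula has the kernel $\tau^{-k}\omega((x-v)/\tau)$.

Put $\varphi_\ell=F_\ell-G_\ell$, so that $\|\varphi_\ell\|_2^2\le C$. We have $\|V-V'\|_\infty\le C\tau/|r|$. For $i<j$ it follows that

$$|\langle\varphi_i,\varphi_j\rangle|=\big|\mathbb E[\varphi_i(r,V)-\varphi_i(r,V')\mid\ell=j]\big|\le C\,\mathbb E[\min(1,\delta/|r|)\mid\ell=j]\le C\sqrt\delta .$$

The unconditional densities $F$ and $G$ thus satisfy $\|F-G\|_2^2\le C/\ell_0+C\sqrt\delta$.

The function $\eta(s)=s\log(4^k/s)$ is nonnegative and uniformly continuous on $[0,4^k]$. Also, $G$ vanishes outside the fixed box $\mathcal B=[-2e^L,2e^L]\times[-1,2]^k$. Therefore

$$h(F)-h(G)\ge\int_{\mathcal B}\big(\eta(F)-\eta(G)\big),$$

and the right side tends to zero uniformly as $\|F-G\|_2\to0$. By (5), we can fix $\ell_0$ and $\delta$ so that (4) is at least $h_0-\varepsilon/2$ for every choice of $(u,\zeta)$.

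*Finitely many needles.* Round $(S,v)$ to a finite grid. A choice of points in the rounded needles defines a choice in the original needles with the same parameters $(u,\zeta)$. The conditional error densities are uniformly bounded, have a common compact support, and are $L^1$-continuous in $(S,v)$ uniformly in $(u,\zeta)$. A fine enough grid therefore changes the weighted entropy by at most $\varepsilon/2$, which gives (b). Continuity of $\phi$ gives (c).

*Normalization.* Shrink space so that $O\subset[-\frac14,\frac14]^d$, transforming $\nu_y$ and $w$ as densities and $\phi$ as a function. This preserves (b) and (c). Then replace $(w,\phi,h_0)$ by $(\alpha w,\phi/\alpha,h_0+\log\alpha)$ with $\alpha$ small enough that $w\le1$. ∎

### D.2 A Pseudorandom Set

From now on, $C$ and $C_1$ denote constants that depend only on the data of Lemma 2. We will fix a small $\gamma\in(0,1)$, then a small $\rho\in(0,\gamma)$, and finally let $M\to\infty$ through odd integers. Asymptotic notation refers to this limit and may depend on $\gamma$ and $\rho$.

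Put $Q=M^{M^3}$ and $n=Q^d$. Then $e^{O(M^2)}=n^{o(1)}$, while $\log n$ is bounded by a polynomial in $M$. Let $\Gamma=(Q^{-1}\mathbb Z/\mathbb Z)^d$, a subgroup of order $n$ of the torus $[-\frac12,\frac12)^d$.

A *cell* is a cube of side $1/Q$ centered at a point of $\Gamma$. A *block* is a cube of side $M/Q$ centered at a point of $(M/Q)\mathbb Z^d$, so it consists of $M^d$ cells. We identify functions on $\Gamma$ with functions that are constant on cells. Integrals, norms, convolutions and the measure $|\cdot|$ refer to the uniform probability measure.

Let $\bar\nu_y$ be the cellwise average of $\nu_y$. On each block, let $\bar w$ be the value of $w$ at its center.

**Lemma 3.** *For large $M$ there is a union of blocks $K=-K$ such that $\kappa=\mathbf 1_K/(\rho\bar w)$ has the following properties.*

*(K1) All Fourier coefficients of $\kappa-1$ on $\Gamma$ have modulus at most $\lambda=(e^{\sqrt M}/n)^{1/2}$.*

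*(K2) We have $|K|\le2\rho$. Moreover, $|K\cap(K+t)|\le2\rho^2$ for all $t\in\Gamma$ with $\|t\|_\infty\ge M/Q$.*

*(K3) If $\varphi_M\to\varphi$ in $L^1$ of the torus, then $\int\varphi_M(x+z)\kappa(z)\,dz\to\int\varphi$ uniformly in $x$.*

*Proof.* Include each pair of opposite blocks independently with probability $\rho\bar w$, treating the central block as one pair. Then $\mathbb E\kappa=1$.

If $\|t\|_\infty\ge M/Q$, the points $z$ and $z-t$ of $\Gamma$ lie in different blocks. They lie in opposite blocks only if $\|2z-t\|_\infty<M/Q$. Since $Q$ is odd, this happens for at most $(2M)^d$ points $z$. Hence $\mathbb E|K\cap(K+t)|\le\rho^2+(2M)^d/n$.

There are at most $n/M^d$ independent choices. Each changes a Fourier coefficient or an intersection measure by $O(M^d/n)$. By bounded differences, a deviation larger than $\lambda$ has probability $\exp(-\Omega(e^{\sqrt M}/M^d))=o(1/n)$. A union bound gives (K1) and the intersection bounds. Also $|K|\le\rho\int\kappa\le2\rho$.

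Property (K3) holds for a fixed trigonometric polynomial by (K1). It follows in general by approximation, because $\|\kappa\|_\infty\le C/\rho$. ∎

### D.3 The Restoration Problem

Draw $y$ with probability $\pi_y$. Then draw $(x_1,\dots,x_M)\in\Gamma^M$ with density proportional to

$$\prod_i\bar\nu_y(x_i)\prod_{i<j}\kappa(x_i-x_j). \tag{6}$$

In particular, $x_i-x_j\in K$ for $i\ne j$. Regard the $x_i$ as points of $\mathbb R^d$, where they lie within $1/Q$ of $A_y$ in the sup norm. Set

$$Y=(y,x_1,\dots,x_M),\qquad X=x_I+\xi .$$

Here $I$ is uniform on $\{1,\dots,M\}$, $\xi$ is uniform on the central cell, and $I,\xi,Y$ are independent.

The next lemma says that, given one point $x_j=x$, the other points behave like independent samples from

$$\nu_{y,x}=\bar\nu_y\,\kappa(\cdot-x).$$

By (K3), this function has integral $1+o(1)$ uniformly in $x$. Probabilities in the lemma are conditional on $y$.

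**Lemma 4.** *Fix $\Lambda\ge1$ and $\theta>0$. The following hold for all large $M$ and every index $j$.*

*(i) Let $F_j\ge0$. For $i\ne j$, let $F_i\ge0$ satisfy $\int F_i\le\Lambda$, and suppose that $\|F_i\|_\infty\|F_{i'}\|_\infty\le n^{0.92}$ for distinct $i,i'\ne j$. The functions $F_i$ with $i\ne j$ may depend on the value $x$ of $x_j$. Then*

$$\mathbb E\prod_iF_i(x_i)\le2\int\bar\nu_y(x)F_j(x)\Big[1+\prod_{i\ne j}\int F_i\,\nu_{y,x}\Big]dx .$$

*(ii) Uniformly over $\chi:\Gamma^2\to[-\Lambda,\Lambda]$,*

$$\mathbb P\Big(\frac1M\sum_i\chi(x_j,x_i)>\int\chi(x_j,\cdot)\,\nu_{y,x_j}+\theta\Big)\le e^{-\Omega(M)} .$$

*Proof.* (i) Consider at most $M$ functions $G_i\ge0$ with $\int G_i=O(1)$ and $\|G_i\|_\infty\|G_{i'}\|_\infty=O(n^{0.92})$ for $i\ne i'$. We claim that

$$\Big|\int\prod_iG_i(x_i)\prod_{i<i'}\kappa(x_i-x_{i'})-\prod_i\int G_i\Big|\le n^{-0.04+o(1)} . \tag{7}$$

Replace the factors $\kappa$ by $1$ one at a time. In the difference arising from the pair $(i,i')$, freeze all other variables. The remaining factors $\kappa$ then split into a function of $x_i$ times a function of $x_{i'}$. By Parseval's identity and (K1), this difference is at most

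$$e^{O(M^2)}\,\lambda\,\|G_i\|_2\|G_{i'}\|_2\le n^{o(1)}\,n^{-1/2}\,n^{0.46}.$$

Summing over the pairs proves (7).

With $G_i=\bar\nu_y$, (7) shows that the integral of (6) is at least $\frac12$. Fixing $x_j=x$ and taking $G_i=F_i\,\nu_{y,x}$ for $i\ne j$ now gives (i).

(ii) Put $\bar\chi(x)=\int\chi(x,\cdot)\,\nu_{y,x}$. Apply (i) with $F_j=1$ and $F_i=\exp\big(\alpha(\chi(x,\cdot)-\bar\chi(x))\big)$. For $0<\alpha\le1/(3\Lambda)$, these functions are bounded by $e$ and satisfy

$$\int F_i\,\nu_{y,x}\le1+9\alpha^2\Lambda^2+o(1).$$

Choose also $\alpha<\theta/(9\Lambda^2)$ and apply Markov's inequality. The term $i=j$ changes the average by only $O(1/M)$. ∎

### D.4 The Minimal Error Entropy

Put $b_M=\log\rho-\frac1M\log n$.

**Lemma 5.** *For suitable $\gamma$ and $\rho$, the problem of Appendix D.3 satisfies*

$$h_*\ge b_M+h_0-4\varepsilon-o(1).$$

*Proof.* Reducing the error modulo $\mathbb Z^d$ can only increase its density pointwise, so it does not increase the entropy. Let $[\,\cdot\,]$ denote rounding to $\Gamma$. For $z\in\Gamma$ and $\vartheta$ in the central cell, the reduced error has density

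$$n\,\mathbb P\big(x_I-[\hat X+\vartheta]=z\big)$$

at the point $z+\vartheta$. Its entropy is thus the average over $\vartheta$ of the error entropies of the $\Gamma$-valued estimators $[\hat X+\vartheta]$.

A $\Gamma$-valued estimator $g$ with error density $f$ has error entropy $-\mathbb E\frac1M\sum_i\log f(x_i-g)$. It therefore suffices to prove, uniformly over densities $f$ on $\Gamma$, that

$$\mathbb E\max_{g\in\Gamma}\frac1M\sum_i\log f(x_i-g)\le-b_M-h_0+4\varepsilon+o(1). \tag{8}$$

Write $z_i=x_i-g$ and define

$$a=\frac\gamma\rho,\qquad b=\frac1{\gamma\rho},\qquad f_0=\min(\max(f,a),b),\qquad f_1=\max(1,f/b).$$

Then $f\le f_0f_1$ and $1\le f_1\le n$. In Steps 1–4 we condition on $y$, and we call an event *typical* if its probability is $1-e^{-\Omega(M)}$, uniformly in $f$.

**Step 1: few values are very large.** The density of $(x_1,\dots,x_M)$ is at most $n^{o(1)}$. Hence $\mathbb E\prod_i\max(1,f(z_i))\le n^{o(1)}$ for each $g$. By Markov's inequality and a union bound, typically this product is at most $n^{1.1}$ for all $g$. In that case, every $g$ admits indices $j\ne j'$ for which the following event holds:

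$$\mathcal A_{g,j,j'}=\big\{f(z_{j'})\le n^{0.55},\ \ f(z_i)\le n^{0.37}\text{ for all }i\ne j,j'\big\}.$$

When we apply Lemma 4(i) on this event, we include these truncations in the functions $F_i$. Its hypothesis on sup norms is then satisfied.

**Step 2: the factor $f_1$.** Since $f_1\le1+f/b$ and $\nu_{y,x}\le C/\rho$, for large $M$ we have

$$\int f_1(\cdot-g)\,\nu_{y,x}\le1+C\gamma .$$

Lemma 4(i) gives $\mathbb E\big[\prod_if_1(z_i);\,\mathcal A_{g,j,j'}\big]\le C(1+C\gamma)^M$. Fix $\gamma$ so that $C\gamma\le\varepsilon/2$ and $2m\gamma\le\varepsilon/2$. By Markov's inequality and a union bound over $g,j,j'$, typically

$$\prod_if_1(z_i)\le n\,e^{\varepsilon M}\qquad\text{for all }g. \tag{9}$$

**Step 3: a good $g$ differs from some $x_j$ by one of few shifts.** Put $s_0=\lceil M^{5/4}\rceil$. For $t\in\Gamma$ and integers $s\ge s_0$, define

$$s(t)=\max\big(s_0,\lceil\log(n/f_1(t))\rceil\big),\qquad f^{[s]}=f\,\mathbf 1\{f_1\le e^{s/\sqrt M}\},$$

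$$H_s=\{t\in\Gamma:\ s(t)=s,\ (\kappa*f^{[s]})(t)>2\}.$$

On $H_s$ we have $(\kappa-1)*f^{[s]}>1$. By (K1) and Parseval's identity,

$$\#H_s\le n\lambda^2\|f^{[s]}\|_2^2\le b\,e^{\sqrt M+s/\sqrt M}.$$

For $s>s_0$ we also have $f\le bne^{1-s}$ on $H_s$. Consequently, for large $M$,

$$\#H_{s_0}\le e^{o(M)},\qquad\int_{H_s}f\le e^{-s/2}\quad(s>s_0). \tag{10}$$

Under (9), every $j$ satisfies $\prod_{i\ne j}f_1(z_i)\le e^{2s(z_j)}$. So there is a set $\mathcal I$ of at most $2\sqrt M$ indices other than $j$ such that

$$f(z_i)=f^{[s(z_j)]}(z_i)\qquad\text{for all }i\notin\mathcal I\cup\{j\}. \tag{11}$$

Fix $g,j,j'$ and such a set $\mathcal I$. Let $\mathcal A$ be the event that $\mathcal A_{g,j,j'}$ and (11) hold and that $z_j\notin H_{s_0}$. We apply Lemma 4(i), using $\bar\nu_y\le C$, $\kappa*f\le C/\rho$ and (10):

$$
\begin{aligned}
\mathbb E\Big[\prod_if(z_i);\,\mathcal A\Big]
&\le C^M\int_{t\notin H_{s_0}}f(t)\Big[1+(C/\rho)^{\#\mathcal I}\,\big(\kappa*f^{[s(t)]}\big)(t)^{\,M-1-\#\mathcal I}\Big]dt\\
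&\le C^M\Big[1+(C/\rho)^{2\sqrt M}2^M+(C/\rho)^M\sum_{s>s_0}e^{-s/2}\Big].
\end{aligned}
$$

For large $M$ this is at most $C_1^M$, where $C_1$ does not depend on $\gamma$ or $\rho$. We require $\rho$ to be so small that $a\ge4C_1$.

There are at most $nM^22^M$ choices of $(g,j,j',\mathcal I)$. Markov's inequality at the level $na^M$ therefore shows that typically every $g$ satisfies

$$\prod_if(z_i)\le n\,a^M\qquad\text{or}\qquad z_j\in H_{s_0}\text{ for some }j. \tag{12}$$

**Step 4: the remaining shifts.** Define

$$\Phi_y=\max_{x,t\in\Gamma,\ \bar\nu_y(x)>0}\ \int\log f_0(z+t)\,\bar\nu_y(x+z)\,\kappa(z)\,dz .$$

Since $f_0\ge a$, we have $\Phi_y\ge\log a-o(1)$.

If $z_j=t$, then $z_i=x_i-x_j+t$ for all $i$. Apply Lemma 4(ii) to $\chi(x,x')=\log f_0(x'-x+t)$, and take a union bound over the $e^{o(M)}$ pairs $(j,t)$ with $t\in H_{s_0}$. Typically, every $g$ in the second case of (12) then satisfies

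$$\frac1M\sum_i\log f_0(z_i)\le\Phi_y+\varepsilon .$$

Together with (9) and the first case of (12), this shows that typically

$$\max_g\frac1M\sum_i\log f(z_i)\le\frac{\log n}M+\Phi_y+2\varepsilon . \tag{13}$$

The left side never exceeds $\log n$, which is polynomially bounded in $M$. The exceptional event thus contributes $o(1)$ to its expectation.

**Step 5: shifting the copies of $K$ does not help.** Let $(g_y,t_y)$ attain the maximum defining $\Phi_y$. Put

$$\sigma_y=\bar\nu_y(g_y+\cdot),\qquad\sigma=\sum_y\pi_y\sigma_y,\qquad\mu=\sum_y\pi_y\,(\kappa\sigma_y)(\cdot-t_y).$$

Then $\int\mu=1+o(1)$ and $\sum_y\pi_y\Phi_y=\int\mu\log f_0$. The support of $\mu$ has measure at most $2m\rho$, so the integral of $f_0\le f+a$ over it is at most $1+2m\gamma$. The inequality $\mu\log(f_0/\mu)\le f_0-\mu$ gives

$$\sum_y\pi_y\Phi_y\le-\log\rho+\int\mu\log(\rho\mu)+\frac\varepsilon2+o(1). \tag{14}$$

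For fixed $y$,

$$\rho\,\mu(z+t_y)=\sum_{y'}\pi_{y'}\,\big(\mathbf 1_K\,\sigma_{y'}/\bar w\big)(z+t_y-t_{y'}).$$

If $\|t_y-t_{y'}\|_\infty<M/Q$, we drop the indicator. By continuity of translation, the resulting term is within $o(1)$ of $\pi_{y'}\sigma_{y'}/\bar w$ in $L^1$. Every other term has integral at most $C\rho^2$ over $K$, by (K2). Hence

$$\rho\,\mu(\cdot+t_y)\le\sigma/\bar w+r_y,\qquad\text{where }r_y\ge0\text{ and }\int_Kr_y\le C\rho^2+o(1).$$

We now use $\log(A+B)\le\log A+B/A$, the bound $\pi_y\sigma_y\le\sigma$, and the identity $\kappa\bar w=\mathbf 1_K/\rho$:

$$\int\mu\log(\rho\mu)=\sum_y\int\pi_y\sigma_y\,\kappa\,\log\big(\rho\,\mu(\cdot+t_y)\big)\le\int\kappa\,\sigma\log\frac\sigma{\bar w}+C\rho+o(1). \tag{15}$$

Fix $\rho$ so that, in addition to the requirement of Step 3, $C\rho\le\varepsilon/2$.

Take any sequence of values $M\to\infty$ and densities $f$. Along a subsequence, each $g_y$ converges to a point $g_y^\infty\in A_y$. Then $\sigma$ converges boundedly and in $L^1$ to $\sigma^\infty=\sum_y\pi_y\nu_y(g_y^\infty+\cdot)$. By (K3) and Lemma 2(b), the last integral in (15) tends to

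$$-h_w(\sigma^\infty)\le-h_0+\varepsilon .$$

That integral is therefore at most $-h_0+\varepsilon+o(1)$, uniformly in $f$. Combining this with (13), (14) and (15) proves (8). ∎

### D.5 The Estimator

Sort $x_1,\dots,x_M$ by their first coordinates, breaking ties by index, and divide $[-1,1]$ into $M$ equal intervals. If $Z$ falls in the $i$-th interval, let $J$ be the index of the $i$-th point in sorted order. Output

$$\hat X=x_J+\xi',$$

where $\xi'$ is an independent copy of $\xi$. Given $Y$, this procedure is a Markov kernel applied to $T$, and the same kernel maps $\mathsf u$ to the posterior. Hence $D(X,\hat X\mid Y)\le P$.

The event $I=J$ has probability exactly $1/M$. On this event the error lies in a cube of volume $2^d/n$.

On the event $I\ne J$, and for large $M$, the error lies in $K^+\cap O$, where $K^+=K+[-1/Q,1/Q]^d$. We have $|K^+\setminus K|=O(1/M)$. By (K3) and Lemma 2(c),

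$$\int_{K^+\cap O}\frac{\phi(z^1)}\rho\,dz=\int_O\phi(z^1)\,\bar w\,\kappa\,dz+o(1)\le1+o(1).$$

Apply Gibbs' inequality with this integrand, conditionally on $I\ne J$. The indicator of $\{I=J\}$ has entropy $o(1)$, and $\log\phi$ is bounded on the relevant range. Therefore

$$h(\mathcal E)\le\frac1M\log\frac{2^d}n+\log\rho-\mathbb E\log\phi(\mathcal E^1)+o(1)=b_M-\mathbb E\log\phi(\mathcal E^1)+o(1).$$

Next apply Lemma 4(ii) and (K3) to the functions $\chi(x,z)=\pm\mathbf 1\{z^1\le s\}$. Given $y$, the empirical law of the first coordinates converges in probability to the uniform law on $[-S_y,S_y]$. Its quantiles converge as well. Since $I$, $Z$ and $Y$ are independent, $\mathcal E^1$ converges in law to $S_y(\Theta-Z)$ given $y$. Lemma 2(c) yields

$$h(\mathcal E)\le b_M+h_0+\mathbb E\,c(T)+\varepsilon+o(1).$$

Comparing with Lemma 5 gives (3) for large $M$. In the constructed problem, $X$ is bounded, the posterior densities are bounded, $Y$ takes finitely many values, and $h_*$ is finite. This completes the proof. ∎

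## E Proof of Corollary 1

At $P=0$ the variable $T$ must be uniform, and

$$\int_0^1c=\frac12\int_0^2x\log x\,dx=\log2-\frac12 .$$

For total variation, feasibility implies $\mathbb P(T>t)\ge(1-t-P)_+$. Since $c$ is increasing and $c(0)=0$,

$$\mathbb E\,c(T)\ge\int_0^{1-P}c'(t)\,(1-t-P)\,dt=\int_0^{1-P}c(t)\,dt .$$

Equality holds when the mass of $\mathsf u$ on $(1-P,1]$ is moved to $0$.

For the Rényi divergence, let $q$ be the density of the absolutely continuous part of $p_T$, and put $A_j(s)=\int_0^1(s+c)^{-j}$. Feasibility and the Cauchy–Schwarz inequality give

$$e^{-P}\le\Big(\int_0^1\sqrt q\Big)^2\le A_1(s)\,\big(s+\mathbb E\,c(T)\big).$$

Both inequalities are equalities when $q=(s+c)^{-2}/A_2(s)$ and $P=\log\big(A_2(s)/A_1(s)^2\big)$. This value of $P$ is continuous in $s$ and tends to $0$ as $s\to\infty$. As $s\to0$, the relation $c(t)\asymp t^2$ gives $A_1\asymp s^{-1/2}$ and $A_2\asymp s^{-3/2}$, so it tends to infinity. Every $P>0$ is therefore attained, and $P=0$ follows by letting $s\to\infty$. Positivity of $\Delta(P)$ follows from $1/A_1(s)\asymp\sqrt s$ for small $s$. ∎

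## F Proof of Theorem 3

At $P=0$ the only feasible estimator is the posterior sampler.

**Independent coordinates.** Let $R_i$ and $R_i'$ be the ranks of $\hat X^i$ and $X^i$ under the $i$-th marginal of the posterior. These $2d$ variables are independent, uniform, and independent of $Y$. Put $B_i=\mathbf 1\{\mathcal E^i<0\}=\mathbf 1\{R_i'<R_i\}$. The argument for (1), applied to the vectors $R$ and $B$, gives

$$h(\mathcal E)\ge h_*+\sum_{i=1}^dI(R_i;B_i)=h_*+d\big(\log2-\tfrac12\big).$$

For optimality, take $d$ independent copies of Example 1. Apply Lemma 1(i) conditionally on all coordinates of the error except the $i$-th. It shows that replacing $\hat X^i$ by $0$ does not increase the error entropy. Doing this for each $i$ gives $h_*=d\,h(S\Theta)$. By Lemma 1(ii), $\tilde U(0)/U_{\min}\to4/e$ as $L\to\infty$.

**Gaussian posteriors.** The error of the sampler has the same law as $\sqrt2\,(X-\mathbb E[X\mid Y])$. Hence

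$$\tilde U(0)=2N(X-\mathbb E[X\mid Y])\ge2U_{\min}.$$

Equality holds when the posterior covariance does not depend on $y$, because then $h(X-\mathbb E[X\mid Y])=h(X\mid Y)\le h_*$. ∎
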